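\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Nil}{\mathcal{N}}

\title{Global analysis of tracking controllers by means of homotopy groups: a criterion for tame exceptional sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric controllers for pointing and navigation converge from all initial states outside an exceptional set. For a constant command this set typically consists of stable manifolds of saddles. This paper determines when a weak form of that picture can survive tracking. A closed loop is called tame if its exceptional set has $\sigma$-finite codimension-one measure for every reference within prescribed bounds. The closed loops considered are $C^1$, have any finite order and follow slow maneuvers. At one set-point they are dissipative, almost globally stable and of bounded winding. It is proved that a closed configuration manifold, or the interior of a compact one, carries a tame closed loop of this kind if and only if its fundamental group is virtually nilpotent and all its homotopy groups are finitely generated. When the criterion holds, a smooth dynamic feedback is constructed for fully actuated systems. When it fails, arbitrarily slow references defeat every such closed loop. Thus tame pointing is possible with two keep-out cones but not with three. Tame flight is possible in a room with one pillar, or with any number of floating balls, but not with one pillar and one ball.
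\end{abstract}

\section{Introduction}

Vectored thrusters, antennas and cameras must follow a moving pointing direction, often while avoiding forbidden cones. Manipulators and aerial robots must follow a moving configuration among obstacles. Topology usually rules out global convergence under continuous feedback \cite{BB}. Geometric controllers therefore converge almost globally, and their behavior far from the reference is organized by the exceptional set of states that do not converge.

For a constant command, the exceptional set of a standard design is the union of the stable manifolds of finitely many saddles \cite{Kod}. These manifolds were visualized for pendulum systems in \cite{LLM}, and by Ramp and Papadopoulos \cite{RP} for a controller of pointing direction and angular velocity (PDAV). The latter work treats gradual tracking as a succession of constant-command flows, and asks how seriously the stable manifold of the saddle affects it. Almost global regulators are also available in the presence of keep-out cones \cite{BD}, \cite{ST}.

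Almost global tracking has been established on Lie groups \cite{MBD} and on homogeneous Riemannian manifolds \cite{WK}. There, symmetry makes the error dynamics autonomous and carries the stable manifolds over to every reference. The extension to compact manifolds in \cite{NB} depends on a linear system that may have no solution. This is noted in \cite{WK}, which asks on which manifolds tracking reduces to regulation.

The present work asks when \emph{any} controller can keep the exceptional set as small as a countable union of hypersurfaces, in the sense of Hausdorff measure, for all references. For the class of closed loops in Section~\ref{sec:cs}, Theorem~\ref{t1} gives a necessary and sufficient condition on the homotopy groups. The obstruction is independent of the gains and of the number of controller states, and it can occur with an abelian fundamental group. Theorem~\ref{t2} adds that, for Morse--Smale designs, the obstruction yields positive entropy under a periodic reference and an arbitrarily small disturbance.

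Several earlier ideas enter. Moving a target around an obstacle is the basic device in Farber's obstruction to continuous motion planning \cite{Far}. Dragging a point through a surface can force chaos \cite{Kra}, \cite{BAS}, but that mechanism needs a two-dimensional state space. Dragging a base point by gradient flows was used to constrain homotopy groups in Riemannian geometry \cite{KPT}, and finite generation of homotopy groups governs fibering over a circle \cite{BL}. The stretching of paths below is in the spirit of topological horseshoes \cite{KY}, and the use of volume expansion follows \cite{Ran}. The classical theorems needed are stated in the Appendix as (F1)--(F7).

\section{Kinetics}

The configuration manifold $Q$ is connected, and is either closed or the interior of a compact manifold with boundary. The second case describes the free space left by obstacles. Let $Q_0$ be the compact manifold obtained by deleting an open collar, with $Q_0=Q$ in the closed case.

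Fix a complete Riemannian metric that is a product on the collar. Its distance is written $d$, on $Q$ and on all covering spaces. Fix $\delta_0>0$ smaller than the injectivity radius. After a feedback transformation, any fully actuated mechanical system on $Q$ becomes
\begin{equation}\label{plant}
D_t\dot q=u,\qquad u\in T_qQ,
\end{equation}
where $D_t$ is the covariant derivative.

Fix any $b>0$. A \emph{reference} is a smooth curve $r:[0,\infty)\to Q_0$ with $|\dot r|,|D_t\dot r|\le b$. Fix a home configuration $r_0$ interior to $Q_0$. Put $\Pi=\pi_1(Q,r_0)$, and let $\tilde Q$ be the universal cover. A \emph{family of loops} is a smooth family $\gamma_\lambda:[0,1]\to Q_0$, equal to $r_0$ near $0$ and $1$, where $\lambda$ ranges over a point or a sphere.

\section{Control System}\label{sec:cs}

The plant and its controller form a closed loop
\begin{equation}\label{loop}
\dot x=F(x,r,\dot r,D_t\dot r),\qquad q=p(x).
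\end{equation}
Here $x$ lies in an arbitrary $n$-manifold $X$, which may include velocities, spin angles and controller states. The map $p:X\to Q$ is smooth, $F$ is $C^1$, and solutions exist for all $t\ge0$. The flow for $r\equiv r_0$ is the \emph{rest flow} $\varphi^t$.

We call (\ref{loop}) a \emph{tracking system} if the following hold.
\begin{itemize}
\item[(A1)] The rest flow has a compact global attractor.
\item[(A2)] It has a compact, invariant, asymptotically stable set $A$ with $p(A)=\{r_0\}$, whose basin $B$ has full measure.
\item[(A3)] Its winding is bounded: for $x$ in any compact set, the paths $p(\varphi^tx)$, $t\ge0$, lift to $\tilde Q$ with uniformly bounded diameter.
\item[(A4)] Slow maneuvers are followed: for each family of loops and all large $T$, under the references $\gamma_\lambda(t/T)$ continued by $r_0$, solutions starting in $A$ satisfy $x(T)\in B$ and $d(q(t),r(t))<\delta_0$ for all $t\ge0$.
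\end{itemize}

The set $A$ need not be a point; for a spinning rotor it is a circle. Given (A1), condition (A3) holds whenever a Lyapunov function decreases strictly except over finitely many configurations (see the Appendix). Thus a PD controller based on a navigation function \cite{Kod}, with a feedforward term that makes $q\equiv r$ a solution, is a tracking system.

The \emph{exceptional set} $\E(r)$ consists of the initial states for which $d(q(t),r(t))\not\to0$. Its subset $\E_0(r)$ consists of those with $\limsup d(q(t),r(t))\ge\delta_0$.

A tracking system is \emph{tame} if, for every reference, $\E(r)$ has $\sigma$-finite Hausdorff measure $\Hm^{n-1}$. This holds if $\E(r)$ is covered by countably many submanifolds of positive codimension, however they wrap around $Q$. It implies almost global tracking.

\section{A PDAV Tracking Case}

The controller of \cite{RP} illustrates the definition. Let $Q=S^2$, and let $\mathbf R$ and $\boldsymbol\omega$ be the attitude and body angular velocity of the rotor, so that $q=\mathbf R\mathbf e_3$. For a desired spin rate $\omega_0$, put
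\begin{gather*}
\mathbf y=\mathbf R^Tr,\quad \Psi=1-\mathbf y\cdot\mathbf e_3,\quad \mathbf e_q=\mathbf y\times\mathbf e_3,\\
\mathbf e_\omega=\boldsymbol\omega-\mathbf R^T(r\times\dot r+\omega_0r),\quad \mathbf s=(\Lambda+\Psi)\mathbf e_q+\eta\mathbf e_\omega .
\end{gather*}
The kinematics give $\dot{\mathbf y}=\mathbf y\times\mathbf e_\omega$. With the control moment of \cite{RP} and gains $\Lambda,\eta,\gamma>0$,
\begin{equation}
\dot{\mathbf y}=\eta^{-1}\mathbf y\times\big(\mathbf s-(\Lambda+\Psi)\mathbf e_q\big),\qquad \dot{\mathbf s}=-\gamma\mathbf s .
\end{equation}

These equations do not contain the reference. Since $\dot\Psi=\mathbf e_q\cdot\mathbf e_\omega$, the function $\Psi+c|\mathbf s|^2$ with $c>1/(8\gamma\eta\Lambda)$ decreases strictly away from the equilibria $(\pm\mathbf e_3,0)$. At $(-\mathbf e_3,0)$ the eigenvalues are $(\Lambda+2)/\eta$, twice, and $-\gamma$, three times. Hence $\E(r)$ is the preimage of a codimension-two stable manifold under the submersion $(\mathbf R,\boldsymbol\omega)\mapsto(\mathbf y,\mathbf s)$, and the system is tame.

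This computation uses the symmetry of the sphere, which keep-out cones destroy.

\section{The Criterion}

A group is \emph{virtually nilpotent} if it has a nilpotent subgroup of finite index. Consider the condition
\begin{itemize}
\item[(C)] $\Pi$ is virtually nilpotent, and $\pi_j(Q)$ is a finitely generated abelian group for every $j\ge2$.
\end{itemize}

\begin{theorem}\label{t1}
$Q$ carries a tame tracking system if and only if (C) holds. More precisely:

(a) Suppose (C) fails. For every tracking system there are finitely many closed maneuvers at $r_0$, which can be taken arbitrarily slow, and numbers $\tau_1,\tau_2,\dots$ with the following property. Form $r$ by choosing maneuvers independently and uniformly at random, resting for time $\tau_k$ before the $k$th. Then almost surely $\E_0(r)$ does not have $\sigma$-finite $\Hm^{n-1}$ measure.

(b) Suppose (C) holds. Some smooth dynamic feedback for (\ref{plant}), with controller state in $\R^l\times S^1$, gives a tracking system for which every $\E(r)$ lies in the union of countably many smooth hypersurfaces and an $\Hm^{n-1}$-null set.
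\end{theorem}

The pauses in (a) may be unbounded. They can be made constant for hyperbolic designs, at the cost of a small disturbance.

\begin{theorem}\label{t2}
Suppose (C) fails. Consider a tracking system in which $A$ is a point, every rest solution tends to one of finitely many hyperbolic equilibria, and both branches of every one-dimensional unstable manifold lie in $B$. For each $\varepsilon>0$ there are a periodic reference, and an additive disturbance field of the same period and $C^1$ size below $\varepsilon$, for which $\E_0(r)$ has Hausdorff dimension greater than $n-1$. The period map has topological entropy at least $\log2$ on a compact forward invariant set.
\end{theorem}

\begin{corollary}
Condition (C) holds if $\Pi$ is finite. For $S^2$ minus $k$ disjoint closed caps, it holds exactly when $k\le2$. It fails if $\Pi$ is infinite and $\chi(Q)\ne0$. It also fails if $Q$ is obtained by deleting a closed ball from a manifold $Q'$ of dimension at least two with infinite fundamental group.
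\end{corollary}

\begin{proof}
The first claim follows from (F3). For $k\ge1$, the sphere minus $k$ caps is homotopy equivalent to a wedge of $k-1$ circles, which gives the second.

If (C) holds and $\Pi$ is infinite, (F2) gives a map from a finite cover of $Q$ to an iterated circle bundle $N$, with homotopy fiber $\tilde Q$. By (F3), $H_*(\tilde Q)$ is finitely generated. So the cover has Euler characteristic $\chi(\tilde Q)\chi(N)=0$.

In the last case, if $\dim Q=2$ then $\Pi$ is free of rank at least two. Otherwise $\tilde Q$ is the noncompact manifold $\tilde Q'$ minus infinitely many balls. The spheres around these balls are independent in homology, and (F3) applies.
\end{proof}

Thus tame PDAV control is impossible with three keep-out cones. It is possible with two, since two moments assign $D_t\dot q$ while the third regulates the spin. A room with floating balls is simply connected, and a room with one floor-to-ceiling pillar is homotopy equivalent to $S^1$. Both satisfy (C). A room with one pillar and one ball is homotopy equivalent to $S^1\vee S^2$ and does not. Neither does the torus of an arm with three freely rotating joints, once a single ball of configurations is forbidden.

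\section{Stretching of Loops}

When the reference traverses $\gamma$, a loop $c$ of states attached to it is dragged to a loop homotopic to $\gamma^{-1}c\gamma$. The next lemma shows that this dragging must stretch $c$ when (C) fails.

\begin{lemma}\label{l1}
Suppose (C) fails. There is a normal subgroup $H\ne\Pi$, with quotient $G=\Pi/H$ and covering $\hat Q=H\backslash\tilde Q$, having the following property. For each $s\in G\setminus\{1\}$ and $D>0$ there is a family of loops $\gamma_\lambda$ such that, whenever the class of a loop $c$ projects to $s$, every continuous family of based loops homotopic to $(\gamma_\lambda^{-1}c\gamma_\lambda)$ has a member whose lift to $\hat Q$ has diameter greater than $D$.
\end{lemma}

\begin{proof}
Let $\tilde r_0$ and $\hat r_0$ be the base points of the covers. If $\Pi$ is not virtually nilpotent, take $G$ from (F1). Only finitely many $g\in G$ satisfy $d(\hat r_0,g\hat r_0)\le D$, while $s$ has infinitely many conjugates. So a single loop $\gamma$ suffices.

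Now let $\Pi$ be virtually nilpotent, and let $j\ge2$ be least with $\pi_j(Q)$ not finitely generated. Let $M\subset H_j(\tilde Q)$ be the image of the Hurewicz map. By (F3), $M$ is not finitely generated over $\Z$. It is finitely generated over $\Z\Pi$, because this ring is Noetherian by (F2) and $Q$ has the homotopy type of a finite complex. By (F2) we can choose $H$ maximal among the normal subgroups for which $M$ is not finitely generated over $\Z H$. Then $H\ne\Pi$.

Let $H'$ be the set of $\sigma\in\Pi$ for which there is a finitely generated $\Z H$-submodule $M_\sigma\subset M$ such that
\[
\sigma M'=M'\ \text{ for all $\Z H$-modules } M_\sigma\subset M'\subset M .
\]
This is a normal subgroup containing $H$: use $M_\sigma+M_{\sigma'}$ for a product, and $gM_\sigma$ for a conjugate $g\sigma g^{-1}$.

We claim that $H'=H$. Otherwise, by maximality, $M$ has a finite generating set over $\Z H'$. The group $H'$ has finitely many generators $\sigma_i$. The $\Z H$-module spanned by that generating set and the $M_{\sigma_i}$ is $H'$-invariant, so it equals $M$. It is also finitely generated, which contradicts the choice of $H$.

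Fix $s\ne1$, a preimage $\sigma\in\Pi$, and $D$. The closed $D$-ball about $\hat r_0$ lies in a finite subcomplex of a triangulation of $\hat Q$. The preimage $\tilde C$ of this subcomplex in $\tilde Q$ has chain groups finitely generated over the Noetherian ring $\Z H$. So the classes of $M$ carried by $\tilde C$ form a finitely generated $\Z H$-module $M_D$. We show that some $\alpha\in M$ satisfies
\begin{equation}\label{alpha}
\sigma h\alpha-\alpha\notin M_D\qquad\text{for all }h\in H .
\end{equation}
Suppose not, and let $M'\subset M$ be a $\Z H$-module containing $M_D+\sigma^{-1}M_D$. For $\alpha\in M'$, choose $h$ with $\sigma h\alpha-\alpha\in M_D$. Then $\sigma\alpha=(\sigma h^{-1}\sigma^{-1})\sigma h\alpha\in M'$. Also $h\alpha-\sigma^{-1}\alpha\in\sigma^{-1}M_D$, so $\sigma^{-1}\alpha\in M'$. Thus $\sigma\in H'=H$, contrary to $s\ne1$.

Represent $\alpha$ by a smooth based map $S^j\to Q_0$, viewed as a family of null-homotopic loops $\gamma_\lambda$, $\lambda\in S^{j-1}$. If $[c]=\sigma h$, the lifts of $\gamma_\lambda^{-1}c\gamma_\lambda$ starting at $\tilde r_0$ all end at $\sigma h\tilde r_0$. They sweep out a $j$-sphere of class $\pm(\sigma h\alpha-\alpha)$, and so do the lifts of any homotopic family. If all members of that family lifted to $\hat Q$ with diameter at most $D$, the sphere would lie in $\tilde C$. This contradicts (\ref{alpha}).
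\end{proof}

\section{Flow when the Criterion Fails}

Fix a tracking system, and take $G$ and $\hat Q$ from Lemma~\ref{l1}. Let $\hat X$ be the covering of $X$ obtained by pulling back $\hat Q$ through $p$. Solutions lift to $\hat X$ and commute with $G$. Hats denote lifted maps and full preimages of sets. The \emph{size} of a subset of $\hat X$ is the diameter of its configurations in $\hat Q$, and separation is measured in the same way.

The set $\hat B$ is the disjoint union of the open sets $B_g$, $g\in G$, on which the configuration converges at rest to $g\hat r_0$. We call $g$ the \emph{label} of a point of $B_g$. Let $K$ be a compact forward invariant neighborhood of the global attractor. By (A3) there is $L\ge2\delta_0$ such that every point of $\hat K\cap B_g$ has configuration within $L$ of $g\hat r_0$.

A \emph{link} is a path in $\hat K$ of size less than $6L$ whose endpoints have different labels $g,h$. Then $g^{-1}h$ lies in the finite set
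\[
S=\{s\in G\setminus\{1\}: d(\hat r_0,s\hat r_0)\le8L\}.
\]
A path is \emph{regular} if a dense set of its parameters is mapped into $\hat B$.

\subsection{Splitting of Links}

\begin{lemma}\label{l2}
A regular path in $\hat K$ whose endpoints have different labels contains a link. If its size exceeds $7L$, it contains two links more than $L$ apart.
\end{lemma}

\begin{proof}
Subdivide the path at points of $\hat B$ into pieces of small size. The label changes along one piece, which is a link.

For the second claim, take two points of the path that lie in $\hat B$ and are more than $7L$ apart. From each, follow the path toward the other, and stop at a point of $\hat B$ just before the distance from the start first reaches $3L$. Each resulting subpath has size less than $6L$. Its endpoints are more than $2L$ apart, so their labels differ. The two subpaths are more than $L$ apart.
\end{proof}

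\begin{lemma}\label{l3}
There are arbitrarily slow closed maneuvers, with end-point maps $f_1,\dots,f_m$ and classes $w_1,\dots,w_m\in G$, and a neighborhood $U\subset B$ of $A$, with the following properties. Each $f_i$ maps $K$ into its interior, and $\hat f_i(\hat U\cap B_g)\subset B_{gw_i}$. If $c$ is a path in $\hat K$ from $\hat U\cap B_g$ to $\hat U\cap B_h$ with $g^{-1}h\in S$, then some $\hat f_ic$ has size greater than $7L$.
\end{lemma}

\begin{proof}
For each $s\in S$, take the family of Lemma~\ref{l1} with $D=9L$, and run it slowly enough for (A4). Append a rest interval so long that all the end-point maps $f_\lambda$ send $K$ into its interior.

By compactness and the stability of $A$, the conclusions of (A4) persist for solutions starting in a neighborhood $U\subset B$ of $A$. Shrink $U$ so that rest solutions from $U$ also keep $q$ within $\delta_0$ of $r_0$. Lifted solutions from $\hat U$ then follow the lifted reference, which gives the rule for labels.

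Let $c$ be as in the statement, with $g^{-1}h=s$. Project it to $Q$ and close it by short geodesics to a loop $\bar c$ at $r_0$. At each time during a maneuver, join the ends of the moving path to $r(t)$ by short geodesics, and continue to $r_0$ along the remainder of the reference. This is a homotopy, continuous in $\lambda$, from $\gamma_\lambda^{-1}\bar c\gamma_\lambda$ to the closed-up projection of $\hat f_\lambda c$. By Lemma~\ref{l1}, some $\hat f_\lambda c$ has size greater than $9L-2\delta_0\ge8L$.

Finally, the configuration of $\hat f_\lambda(x)$ is continuous in $\lambda$ uniformly for $x\in\hat K$, by equivariance and compactness of $K$. So a fine finite set of values of $\lambda$, independent of $c$, achieves size greater than $7L$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}(a)}

\emph{Initial links.} Apply (A4) to a loop whose class in $G$ is nontrivial. This gives a path in $\hat X$ joining two different labels, and the rest flow moves it into the interior of $\hat K$. Cover it by a chain of overlapping small coordinate balls in $\hat K$. Since $\hat B$ is dense, some ball contains two different labels. The segment between two such points and its nearby parallel translates are links $c_y:[0,1]\to\hat K$, indexed by an $(n-1)$-disc $Y$. They fill a coordinate box that projects injectively to $X$.

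There are countably many compositions of the maps $f_i$ and $\varphi^\tau$, $\tau\in\mathbb N$. Each is a local diffeomorphism, so it pulls $X\setminus B$ back to a null set. By Fubini's theorem there is a compact $Y_*\subset Y$ of positive measure such that, for $y\in Y_*$, all images of $c_y$ under these compositions are regular.

\emph{Trees of intervals.} For a word $i_1\dots i_k$, write
\[
\Phi_k=f_{i_k}\varphi^{\tau_k}\cdots f_{i_1}\varphi^{\tau_1}.
\]
We choose the integers $\tau_k$ inductively. At stage $k$, each word has a finite cover of $Y_*$ by compact pieces. Each piece has finitely many disjoint closed intervals, on each of which $\hat\Phi_kc_y$ is a link for all $y$ in the piece. At stage $0$ the piece is $Y_*$ and the interval is $[0,1]$.

The endpoints of all stage-$k$ links form a compact subset of $\hat B$. Choose $\tau_{k+1}$ so that $\hat\varphi^{\tau_{k+1}}$ takes them into $\hat U$. Fix a word, a piece and a point $y$ in it. For every next letter, Lemma~\ref{l3} shows that each link is mapped to a regular path in $\hat K$ with different end labels. By Lemma~\ref{l2}, its interval has a child interval carrying a link. For at least one letter it has two children, whose links are more than $L$ apart.

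These choices, for all letters and intervals, remain valid on a compact neighborhood of $y$ in its piece. A finite cover by such neighborhoods gives the pieces of stage $k+1$. Assign each $y$ to the first subpiece of its current piece that contains it. We obtain a tree of nested intervals that depends measurably on $y$ and on the infinite word.

For fixed $y$, each interval has two children with conditional probability at least $1/m$. So, almost surely, every interval has a descendant with two children, and the tree has uncountably many infinite branches. By Fubini's theorem, for almost every word this holds for almost every $y\in Y_*$.

\emph{Counting.} Choose a point in the intersection of the intervals of each branch. These points are distinct. If the corresponding state is outside $\E_0(r)$, its lifted configuration stays within $\delta_0$ of one lift $g\hat r(t)$ from some stage $k$ onward. Two solutions with the same $g$ and $k$ remain within $2\delta_0\le L$ of each other, so their branches cannot separate after stage $k$. Only finitely many branches therefore correspond to each pair $(g,k)$.

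It follows that all but countably many of the chosen points lie in $\E_0(r)$. Thus $\E_0(r)$ meets a positive-measure family of parallel segments in uncountable sets. By (F6), its $\Hm^{n-1}$ measure is not $\sigma$-finite. \hfill$\square$

\subsection{Proof of Theorem~\ref{t2}}

Since $B$ is dense, $A$ is the only sink. Call an equilibrium with one unstable direction \emph{essential} if the two branches of its lifted unstable manifold have different labels.

Consider a curve transverse to all stable manifolds. It misses those of codimension at least two. On the two sides of a crossing with a codimension-one stable manifold, its points follow the two unstable branches into $B$. So crossings are isolated, the curve is regular, and its label changes exactly at crossings that belong to essential saddles. Applied to a generic $c_y$, this shows that essential saddles exist.

For each essential $\sigma$, take a compact arc $J_\sigma\subset W^u(\sigma)\subset K$ through $\sigma$ with endpoints in $U$. Its labels $g,h$ satisfy $d(g\hat r_0,h\hat r_0)\le2L$, because the saddle is a limit of points of both branches. Hence Lemma~\ref{l3} applies to it.

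Small time-dependent fields added during a maneuver can move the end point of a solution in every direction. By the parametric transversality theorem, an arbitrarily small compactly supported disturbance therefore makes all the curves $f_i(J_\sigma)$ transverse to all stable manifolds. The conclusions of Lemma~\ref{l3} for $K$ and for these arcs persist.

By Lemma~\ref{l2}, each $f_i(J_\sigma)$ has an essential crossing. For each $\sigma$, some $f_i(J_\sigma)$ has two whose lifts are more than $L$ apart. Select such crossings. By (F7) there are $\eta,\tau>0$ with the following property. Every arc $\eta$-close to $J_\sigma$ in $C^1$ contains, for each selected crossing, a short subarc that $f_i$ maps near the crossing and that $\varphi^\tau f_i$ maps onto an arc $\eta$-close to $J_{\sigma'}$. Here $\sigma'$ is the saddle of that crossing.

Build a finite word by treating the essential saddles one at a time, each time appending a letter that splits a current descendant of that saddle. Repeat this word periodically, with pauses $\tau$. Every arc close to some $J_\sigma$ then carries a binary tree of intervals, whose siblings of generation $k$ become more than $L$ apart during the $k$th period.

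These solutions stay in a compact set, so derivatives grow by at most a fixed factor $\Lambda>1$ per period. Siblings of generation $k$ are therefore at parameter distance at least $c\Lambda^{-k}$, for some $c>0$. Choose one point per branch. The map from these points onto $\{0,1\}^{\mathbb N}$, with its usual metric of Hausdorff dimension one, is H\"older of exponent $\alpha=\log2/\log\Lambda$. So the points form a set of dimension at least $\alpha$. As before, all but countably many lie in $\E_0(r)$. Applying this to a box of parallel arcs and using (F6) gives dimension at least $n-1+\alpha$.

Finally, among $2^k$ solutions representing generation $k$, a fixed fraction start in a common subarc of size less than $\delta_0$. Any two of them become $\delta_0$-separated in $Q$ within $k$ periods, since otherwise their lifts would stay $\delta_0$-close. By uniform continuity over one period, the period map on $K$ has entropy at least $\log2$. \hfill$\square$

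\section{Flow when the Criterion Holds}

We now prove Theorem~\ref{t1}(b). Call a subset of an $n$-manifold \emph{thin} if it lies in the union of countably many smooth hypersurfaces and an $\Hm^{n-1}$-null set. Countable unions of thin sets are thin, and so are their preimages under submersions.

Until the last subsection, $\dot q$ is the input, and references are smooth curves of speed at most $v=b+1$ in a compact neighborhood $Q_1$ of $Q_0$. Until Subsection~\ref{sub:cover}, $\Pi$ is torsion-free and nilpotent.

The construction separates two tasks. A virtual target selects a lift of $r$ to $\tilde Q$, and fails only on hypersurfaces. The plant then pursues that lift, and fails only on a set of codimension greater than one.

\subsection{The Virtual Target}

By (F2), $\Pi$ is a lattice in a nilpotent Lie group $\Nil\cong\R^h$. The quotient $N=\Pi\backslash\Nil$ is the top of a tower of principal circle bundles $N_h\to\dots\to N_0$, where $N_0$ is a point.

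\begin{lemma}\label{l4}
There are a smooth law $\dot\nu=U_N(\nu,\rho,\dot\rho)$ on $N$ and, near the diagonal of $N\times N$, coordinates $\theta=(\theta_1,\dots,\theta_h)$ for $\nu$ centered at $\rho$, with the following properties. For small $|\theta|$, $\dot\theta_i=-\sin\theta_i$. For every smooth curve $\rho$, $\theta\to0$ unless $\nu(0)$ lies in a countable union of hypersurfaces. For constant $\rho$, solutions have uniformly bounded length.
\end{lemma}

\begin{proof}
Suppose the law is given on $N_{i-1}$, and let primes denote projections to $N_{i-1}$. Choose a principal connection on $N_i$. For $\nu'$ near $\rho'$, parallel transport along the shortest geodesic defines a phase difference $\theta_i\in\R/2\pi\Z$ between $\nu$ and $\rho$. Let $\chi(\nu',\rho')$ be a cutoff supported in this region and equal to one near the diagonal. Lift the given law horizontally, and add $\chi$ times the vertical velocity that would make $\dot\theta_i=-\sin\theta_i$.

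If $\nu'$ converges to $\rho'$, then eventually $\chi=1$. In that case $\theta_i\to0$ unless $\theta_i=\pi$ at some integer time. Each such condition defines a hypersurface of initial points.

For constant $\rho$, the vertical speed is at most $\chi|\sin\theta_i|+C|\dot\nu'|$. Let $\chi_1$ be a similar cutoff equal to one on the support of $\chi$, and take $|\theta_i|\in[0,\pi]$. Almost everywhere,
\[
\tfrac{d}{dt}\big(\chi_1|\theta_i|\big)\le-\chi|\sin\theta_i|+C|\dot\nu'| .
\]
Integration bounds the length of $\nu$ in terms of that of $\nu'$.
\end{proof}

\subsection{Saddles with Two Unstable Directions}

Put $W=\tilde Q\times\R^6$, with the product metric, and identify $\tilde Q$ with $\tilde Q\times\{0\}$.

\begin{lemma}\label{l5}
$W$ carries a negative gradient field $V$ of a proper Morse function, bounded below, with finitely many zeros and one sink. In a chart at the sink, $V(w)=-w$. For every compact set that omits the sink there is $c$ such that the flow $\psi^t$ of $V$ satisfies
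\begin{equation}\label{rates}
\|D\psi^t\|\le e^{t+c},\qquad|\det D\psi^t|\ge e^{3t/2-c}
\end{equation}
along all trajectory segments of duration $t$ in that set.
\end{lemma}

\begin{proof}
By (C) and (F3), $H_*(W)$ is finitely generated. Let $C\subset\tilde Q$ be compact, and let $D\subset\R^6$ be a closed ball about the origin. A point or loop outside $C\times D$ can be perturbed off $\tilde Q\times\{0\}$ and pushed radially into $\tilde Q\times(\R^6\setminus D)$, which is simply connected. So $W$ is simply connected at infinity.

By (F4) and (F5), $W$ has a proper Morse function, bounded below, with finitely many critical points, one of index zero and none of index one. Choose Morse charts and a metric that is Euclidean in them, so that the negative gradient is $-w$ at the minimum and
\[
\dot w_u=w_u,\qquad\dot w_s=-w_s/(2\dim W)
\]
at each other critical point. There $\dim w_u\ge2$. In these saddle charts, lengths grow at rate at most $1$ and the divergence is at least $3/2$.

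In a compact set that omits the sink, a trajectory spends uniformly bounded time outside the saddle charts, since the Morse function decreases there at a definite rate. This gives (\ref{rates}). Returning to the product metric changes only $c$.
\end{proof}

\subsection{The Controller}

Choose a smooth map $\kappa:Q\to N$ inducing the identity of $\Pi$, with equivariant lift $\tilde\kappa$. Write $w=(\tilde q,z)\in W$. The map
\[
(\tilde q,z,\tilde\nu)\mapsto\big(q,\ z,\ \tilde\kappa(\tilde q)^{-1}\tilde\nu\big)
\]
identifies $P=\Pi\backslash(W\times\Nil)$ with $Q\times\R^{6+h}$. An equivariant law on $W\times\Nil$ is therefore a dynamic feedback for $q$. We add a clock $\vartheta\in\R/\Z$ with $\dot\vartheta=1/\tau$, and call one revolution from $\vartheta=0$ a \emph{cycle}.

\emph{Nominal law.} Let $\nu$ obey Lemma~\ref{l4} with $\rho=\kappa(r)$. Fix a small $\eta_0>0$. When $|\theta|\le\eta_0$, exactly one lift $\tilde r$ of $r$ has $\tilde\kappa(\tilde r)$ near $\tilde\nu$. This is the \emph{selected lift}. Fix $\delta>0$ so small that balls of radius $7\delta$ in $W$ are nearly Euclidean.

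Choose smooth functions $\chi_1,\dots,\chi_J:\Nil\times Q\to[0,1]$ such that every point of $\Nil\times Q_1$ has a $\Pi$-translate at which some $\chi_j$ equals one. Take their supports compact, disjoint from their own translates, and so small that all selected lifts on the $j$th support lie within $\delta$ of a point $a_j\in W$. Transport $V$ by a diffeomorphism of $W$ to a field $V_j$ that equals $\exp_w^{-1}a_j$ on the $6\delta$-ball about $a_j$.

Let $\beta_1,\dots,\beta_J,\beta_0$ be smooth nonnegative functions of $\vartheta$, each of integral one. They are positive exactly on disjoint open intervals, called \emph{slots}, which occur in this order. The last slot ends with the cycle. Define
\begin{align}
V_{\rm gl}&=\frac T\tau\sum_{j=1}^J\sum_{g\in\Pi}\beta_j(\vartheta)\,\chi_j(g^{-1}\tilde\nu,r)\,g_*V_j,\label{glob}\\
V_{\rm loc}&=k\exp_w^{-1}\tilde r+\mathcal P\,\dot{\tilde r},\nonumber\\
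\dot w&=\mu V_{\rm loc}+(1-\mu)V_{\rm gl}.\nonumber
\end{align}
Here $\mathcal P$ is parallel transport from $\tilde r$ to $w$. The cutoff $\mu$ equals one when $|\theta|\le\eta_0/2$ and $d(w,\tilde r)\le2\delta$. It vanishes unless $|\theta|<\eta_0$ and $d(w,\tilde r)<3\delta$.

At most one term of (\ref{glob}) is nonzero at any time. Denote its scalar coefficient by $\omega(t)$. Since $\nu$ and $r$ have bounded speed, we can fix $\tau<\delta/(2v)$ so that in each cycle only one $g$ occurs for each $j$, and some factor $\chi_j$ stays above $1/2$. Over a cycle, $V_{\rm gl}$ then runs at most $J$ gradient flows in succession, one of them for flow time at least $T/2$. The gains $T$, $k$ and $\Gamma$ (below) will be taken large, in that order.

\emph{Confinement.} At the start of each cycle, translate by $\Pi$ so that $\tilde\nu$ lies in a fixed compact fundamental set. Under the nominal law it stays in a fixed compact set $\mathcal D$ during the cycle. Only a finite collection $\mathcal V$ of fields $g_*V_j$ can then act.

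Let $C_0\subset W$ be a compact neighborhood of their zeros that contains every $w$ at which $\mu$ can be nonzero for $\tilde\nu\in\mathcal D$. For compact $C$, let $C^+$ be a compact set containing all paths from $C$ made of at most $J$ forward trajectory segments of fields in $\mathcal V$. Such a set exists because the Morse functions are proper.

Let $\varrho\ge0$ be a smooth proper function on $P=Q\times\R^{6+h}$ with bounded gradient and compact critical set. Choose successively:
\begin{itemize}
\item $\ell_0$, with $\varrho<\ell_0-1$ on that critical set and on $C_0^+\times\mathcal D$;
\item a compact $C_1\supset C_0$, containing every $w$ with $\varrho(w,\tilde\nu)\le\ell_0+2$ for some $\tilde\nu\in\mathcal D$;
\item $\ell_1>\ell_0+2$, with $\varrho<\ell_1-1$ on $C_1^+\times\mathcal D$.
\end{itemize}
None of these depends on the gains. Multiply the nominal law on $P$ by a cutoff equal to one for $\varrho\le\ell_1$ and zero for $\varrho\ge\ell_1+1$. Then add the recovery term
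\[
-\Gamma\beta_0(\vartheta)\,a(\varrho)\operatorname{grad}\varrho,
\]
where the cutoff $a$ is zero for $\varrho\le\ell_0$ and one for $\varrho\ge\ell_0+1$. The resulting vector field is bounded.

Every solution enters the forward invariant set $\{\varrho\le\ell_1+1\}$, since only the recovery term acts outside it. For large $\Gamma$, the next complete $\beta_0$-slot ends with $\varrho\le\ell_0+2$. So the following cycle starts with $w\in C_1$.

Outside $C_0$ the nominal motion is given by $V_{\rm gl}$. Hence $w$ stays in $C_1^+$, where the cutoff equals one. For large $T$ it visits $C_0$ before the $\beta_0$-slot, since no field of $\mathcal V$ has a trajectory of duration $T/2$ in $C_1^+\setminus C_0$. From then until the end of the cycle it stays in $C_0^+$, so the recovery term vanishes.

By induction, the nominal law holds from then on, and it holds in a neighborhood of fixed radius around the solution. The initial delay is uniformly bounded on compact sets. This proves (A1). It also proves (A3): at rest $\tilde\nu$ moves a bounded distance by Lemma~\ref{l4}, while $q$ and $\tilde\kappa(\tilde q)^{-1}\tilde\nu$ stay in compact sets.

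\emph{Capture.} Suppose the nominal law holds and $|\theta|\le\eta_0/2$. Put $e=d(w,\tilde r)$. For $e\le2\delta$, the first variation of distance gives $\dot e=-ke$.

For $2\delta\le e\le5\delta$, the active sink is within $\delta$ of $\tilde r$, so the active field has a component of at least $\delta/2$ toward $\tilde r$. With $k\ge\sup\omega$, this gives
\[
\dot e\le v-\delta\omega(t)/2 .
\]
Over a time $2\tau$ the first term contributes less than $\delta$, while $\int\omega\ge T/2$. For $T>12$, a solution with $e\le4\delta$ therefore reaches $e=2\delta$ and converges.

Thus $A=\{\theta=0,\ w=\tilde r_0\}\times S^1$ is asymptotically stable at rest. Solutions starting in $A$ reproduce references from $r_0$ exactly, which gives (A4).

\subsection{The Exceptional Set}

Fix a reference. Each solution obeys the nominal law from some integer time $t_0$ on. The map $x(0)\mapsto\nu(t_0)$ is a submersion. So, by Lemma~\ref{l4}, the initial states for which $\theta\not\to0$ form a thin set.

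It remains to treat, for each integer $t_0$, the set $E$ of states at time $t_0$ whose solutions are thereafter confined as above and satisfy $|\theta|\le\eta_0/4$ and $e>4\delta$. Measure time from $t_0$. Within a fixed distance of any such solution, $\dot w=V_{\rm gl}$ and $\dot\theta_i=-\sin\theta_i$. There $w$ stays away from the active sink and, after the translations above, in a compact set independent of the gains.

Fix a point of $E$, and put $\Sigma(t)=\int_0^t\omega$ along its solution. The coefficient $\omega$ depends only on $r$ and, in a Lipschitz way, on $(\vartheta,\theta)$. Differences in $(\vartheta,\theta)$ do not grow. So for solutions starting in a small neighborhood $O$ of the point, $\int_0^t\omega$ differs from $\Sigma(t)$ by at most $t$, as long as they stay in the region just described.

Along such solutions, the derivative of the solution map $\Phi_t$ is block triangular in $((\vartheta,\theta),w)$. The first block is bounded and has determinant at least $e^{-ht}$. To the second block apply (\ref{rates}) at most $J$ times per cycle. By variation of constants, the off-diagonal block costs a further factor of at most $C(1+t)$. Hence
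\[
\|D\Phi_t\|\le Ce^{\Sigma+c_1t},\qquad|\det D\Phi_t|\ge C^{-1}e^{3\Sigma/2-c_1t},
\]
where $C$ may depend on the gains but $c_1$ does not. Since $\Sigma(t)\ge T(t/\tau-2)/2$, the choice $T\ge20c_1\tau$ gives
\begin{equation}\label{final}
\|D\Phi_t\|\le Ce^{1.1\Sigma(t)},\qquad|\det D\Phi_t|\ge C^{-1}e^{1.4\Sigma(t)} .
\end{equation}

Let $O'$ be a smaller neighborhood with compact closure in $O$. Put $\varepsilon=c\,e^{-1.1\Sigma(t)}$, with $c>0$ small. By the first bound in (\ref{final}), a segment of length $\varepsilon$ starting in $E\cap O'$ cannot reach the boundary of the region before time $t$. So (\ref{final}) holds on the whole $\varepsilon$-neighborhood of $E\cap O'$.

The map $\Phi_t$ is injective and sends this neighborhood into a fixed compact set. By the second bound, the neighborhood has volume at most a constant times $\varepsilon^{14/11}$. Since $\varepsilon\to0$ as $t\to\infty$, the set $E\cap O'$ has dimension at most $n-14/11<n-1$.

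Countably many such neighborhoods cover $E$. Therefore $\theta\to0$ and $e\to0$ outside a thin set of initial states. For $r\equiv r_0$ this completes (A2). The construction does not depend on $r_0$, so (A1)--(A3) hold at every set-point.

\subsection{Finite Covers}\label{sub:cover}

For general $Q$ satisfying (C), (F2) gives an $m$-sheeted cover $Q'$ with torsion-free nilpotent fundamental group. Let $F'$ be the law just constructed on $Q'$. It suffices to let the controller select lifts of $q$ and $r$ to $Q'$.

On $\R^m$ consider the permutation-equivariant field
\[
Z_i(\xi)=\xi_i(1+\xi_i^2-2|\xi|^2).
\]
Along nonzero solutions, $|\xi|^2$ approaches the interval $[1/2,1]$, and
\[
\tfrac{d}{dt}\log(\xi_i^2/\xi_j^2)=2(\xi_i^2-\xi_j^2).
\]
If $|\xi_i|$ is strictly largest, the solution therefore tends to one of the hyperbolic sinks $\pm\mathbf e_i$. Ties for the largest value persist and lie on hypersurfaces. Let $\chi$ be a symmetric cutoff equal to one near the sinks and supported in small forward invariant balls around them.

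The lifts of a point of $Q$ form an orthonormal basis of the fiber of a flat vector bundle. Embed this bundle isometrically in a trivial one, and take a vector of the trivial bundle as a controller state. Let its flat component obey $D_t\xi=Z(\xi)$. Let its normal component obey $D_t\xi^\perp=-\xi^\perp$, for a metric connection. Use one such state $\xi$ over $q$ and another, $\xi'$, over $r$.

When $\bar\chi=\chi(\xi)\chi(\xi')$ is nonzero, these states designate lifts of $q$ and $r$. Apply $\bar\chi F'+(1-\bar\chi)F_0$, with $F'$ evaluated at those lifts. Here $F_0$ is a bounded field that runs the clock, moves $q$ only inward along the collar toward $Q_0$, and contracts the $\R^{6+h}$ variables.

Along each solution, either $\bar\chi\equiv0$, or $\bar\chi$ becomes permanently one within a uniformly bounded time of first being positive. The first case occurs only on a thin set. Hence the exceptional sets are thin.

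At rest, every solution eventually stays in a fixed compact set, which gives (A1) by (F7). The winding is bounded before, during and after the transition, which gives (A3). Let $A$ consist of the states in which both selectors are at sinks, their normal components vanish, and the lifted state lies in the target set of $F'$. Then (A2) and (A4) hold as before.

\subsection{From Velocities to Forces}

The velocity commanded above is bounded by some $v_1$. Also, the controller state cannot escape in finite time, however the plant moves. For small $\varepsilon>0$ introduce the predicted positions
\[
\zeta=\exp_q(\varepsilon\dot q),\qquad r_\varepsilon=\exp_r(\varepsilon\dot r).
\]
For every reference of Section~II, $r_\varepsilon$ lies in $Q_1$ and has speed at most $v$. Feed $\zeta$ and $r_\varepsilon$ to the controller in place of $q$ and $r$.

Put $s=|\varepsilon\dot q|$, and fix a small $\delta_1>0$. For $s\le2\delta_1$, the map $u\mapsto\dot\zeta$ is an affine isomorphism. So a smooth input $u_1$ makes $\dot\zeta$ equal to the commanded velocity. Since $\dot q=\varepsilon^{-1}\exp_q^{-1}\zeta$ and $s=d(q,\zeta)$, this input gives $\dot s\le v_1-s/\varepsilon$.

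Use $u=u_1$ for $s\le\delta_1$, $u=-\dot q$ for $s\ge2\delta_1$, and a smooth convex combination in between. If $\varepsilon v_1<\delta_1$, both inputs decrease $s$ at a definite rate for $s\ge\delta_1$. All solutions therefore exist forever, enter $\{s\le\delta_1\}$ in a time bounded on compact sets, and remain there.

In that region, replacing $(q,\dot q)$ by $\zeta$ is a submersion that takes solutions to solutions of the velocity-level closed loop. Moreover, $q$ and $r$ obey the same equation $\dot y=\varepsilon^{-1}\exp_y^{-1}(\cdot)$, with inputs $\zeta$ and $r_\varepsilon$. When these inputs are close,
\[
\varepsilon\,\tfrac{d}{dt}\,d(q,r)\le-\tfrac12d(q,r)+C\,d(\zeta,r_\varepsilon).
\]
So $d(\zeta,r_\varepsilon)\to0$ implies $d(q,r)\to0$, and the exceptional sets remain thin. Conditions (A1)--(A4) carry over through this cascade, with $\dot q=0$ added to the definition of $A$. This proves Theorem~\ref{t1}(b). \hfill$\square$

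\section{Conclusions}

For closed loops satisfying (A1)--(A4), the possibility of tame tracking is decided by the homotopy groups of the configuration manifold. When (C) fails, the stable manifolds seen at a constant command do not describe tracking, however gradual the maneuvers. Some references then have an exceptional set that no countable family of hypersurfaces can cover. When (C) holds, a smooth dynamic feedback tracks every admissible reference outside a thin set.

The feedback constructed here serves as an existence proof, and uses high gains and an internal oscillator. Whether static feedback always suffices under (C) is not settled. Discontinuous and hybrid controllers, and those with unbounded winding at rest, lie outside the class considered.

\section*{Appendix}

The following classical results are used.

(F1) A finitely generated group that is not virtually nilpotent has a nontrivial quotient in which every element other than $1$ has infinitely many conjugates. This is due to Duguid and McLain; see \cite{FV}.

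(F2) In a finitely generated virtually nilpotent group, every subgroup $H$ is finitely generated and $\Z H$ is Noetherian \cite{Hall}. The group has a torsion-free nilpotent subgroup of finite index. By Mal'cev's theory, that subgroup is a cocompact lattice in a nilpotent Lie group diffeomorphic to a Euclidean space, and the quotient is an iterated principal circle bundle \cite{Rag}.

(F3) If a simply connected space has $\pi_i$ finitely generated for $i<j$, the Hurewicz map $\pi_j\to H_j$ has finitely generated kernel and cokernel. In particular, all its homotopy groups are finitely generated if and only if all its homology groups are \cite{Ser}.

(F4) An open smooth manifold of dimension at least six that has finitely generated homology and is simply connected at infinity is the interior of a compact manifold \cite{BLL}.

(F5) A compact simply connected manifold of dimension at least five with nonempty boundary has a Morse function with one critical point of index zero and none of index one, which is constant, regular and maximal on the boundary. This is \cite[Thm.~8.1]{Mil}, applied to the complement of a ball.

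(F6) For $E\subset\R^n$, parallel lines $\ell_y$ with $y\in\R^{n-1}$, and $\alpha\ge0$,
\[
\int^*\Hm^{\alpha}(E\cap\ell_y)\,dy\le C\,\Hm^{n-1+\alpha}(E),
\]
where $\Hm^0$ is counting measure \cite[Thm.~7.7]{Mat}. So a set of $\sigma$-finite $\Hm^{n-1}$ measure meets almost every $\ell_y$ in a countable set.

(F7) A forward complete flow on a manifold whose solutions all eventually stay in one compact set has a compact global attractor \cite{Hale}. Let an arc cross transversally the stable manifold of a hyperbolic equilibrium with one unstable direction. For all large times, its image contains an arc arbitrarily $C^1$-close to any given compact arc of the unstable manifold. This inclination lemma is uniform over $C^1$-nearby arcs \cite{PdM}.

\emph{A sufficient condition for (A3).} Assume (A1). Suppose a continuous function $\mathcal L$ satisfies $\mathcal L(\varphi^tx)\le\mathcal L(x)$, strictly for $t>0$ unless $p(x)$ lies in a finite set. Let $O$ be a union of small disjoint open balls about that set. Any compact set lies in a compact forward invariant set $K$.

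The states of $K$ whose configuration lies outside $O$ at some time in $[0,1]$ form a compact set. On it, $\mathcal L-\mathcal L\circ\varphi^2$ has a positive minimum. So along any solution in $K$, the configuration leaves $O$ during a uniformly bounded number of unit time intervals, each contributing bounded length. Between these intervals, the lifted configuration stays in a single lifted ball. This proves (A3).

\end{document}
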